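# Optimal Run Length of Ordinal Comparison for Many Monotone Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common random numbers are known to maximize the exponential rate of ordinal comparison for stochastically monotone Markov chains. That rate is determined by one pair of designs and does not tell how long many designs must be simulated. We consider $N$ finite, stochastically monotone chains on the line, with nondecreasing rewards in $[0,1]$ and mixing time at most $\tau$, compared by their time averages. For small $\Delta$ and $\delta$, the worst-case run length needed to resolve a gap $\Delta$ with error probability $\delta$ is, up to absolute constants,

$$\frac{\tau}{\Delta^2}\Big[\min\Big\{\log N,\ \tau^{3/4}\sqrt{\log N},\ \frac{\tau^{3/2}}{\Delta}\Big\}+\log\frac1\delta\Big].$$

Common random numbers attain this bound, and no nonanticipative coupling of the designs improves on it. For independent simulation, the minimum must be replaced by $\log N$.

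**Key Words.** Ordinal comparison, common random numbers, monotone Markov chains, run length, uniform convergence.

## 1. Introduction

Suppose that $N$ designs of a stochastic system are simulated side by side for $t$ steps, and that the design with the largest average reward is selected. We want every design whose steady-state performance is at least $\Delta$ below the best to be rejected, except with probability $\delta$. We may choose the dependence among the simulations. How large must $t$ be?

Dai and Chen in Ref. 1 study the choice of dependence as $t\to\infty$. For stochastically monotone Markov chains with nondecreasing rewards, they show that common random numbers (CRN) maximize the exponential rate of the error probability, among schemes that correlate only the random numbers of the same step. They reduce the problem to pairs of designs by a union bound. This costs nothing in the exponent, but it puts a factor $\log N$ in the run length, as in the standard bounds for discrete stochastic optimization (Ref. 2). The factor matters in ordinal optimization, which is intended for combinatorially large design spaces (Ref. 3). Other guarantees for CRN are given in Refs. 4–6. They do not determine the dependence on $N$.

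Sometimes, $N$ plays no role. If the designs have no memory, each reward is a monotone function of a single common random number. The Dvoretzky–Kiefer–Wolfowitz inequality (Ref. 7) then shows that $O(\Delta^{-2}\log(1/\delta))$ steps suffice for any $N$. For systems with memory, Ng and Jordan in Ref. 8 obtain uniform convergence under CRN from complexity bounds on the policies and the dynamics. The work closest to ours is that of Santos in Ref. 9. He uses majorizing recursions to prove a uniform law of large numbers, without a rate, for compact parametric families of monotone chains driven by the same shocks.

In this paper, we treat all finite monotone chains on the line with nondecreasing rewards in $[0,1]$ and mixing time at most $\tau$. No parametrization is assumed, and the number of states is unrestricted. We show that the worst-case run length has the order

$$T=\frac{\tau}{\Delta^2}\Big(M+\log\frac1\delta\Big),\qquad M=\min\Big\{\log N,\ \tau^{3/4}\sqrt{\log N},\ \frac{\tau^{3/2}}{\Delta}\Big\},\tag{1}$$

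whenever $\Delta$ and $\delta$ are below absolute constants (Theorem 6.1). CRN attains (1). The matching lower bound holds for every coupling that does not look into the future, even one built with full knowledge of the designs.

There are thus three regimes. The union bound is sharp in the worst case while $\log N\le\tau^{3/2}$. Beyond that point, the run length grows only as $\sqrt{\log N}$. Finally, it stops growing: at fixed confidence, $O(\tau^{5/2}/\Delta^3)$ steps suffice for any number of designs. To our knowledge, neither the upper nor the lower bound in the last two regimes was known, even for $\tau=1$.

The exponent 3 is familiar from Dudley's work on empirical processes indexed by lower sets in three dimensions (Ref. 10), and that analogy guided our proofs. We use chaining and Sudakov minoration, together with the idea of majorizing recursions from Ref. 9. The new ingredients are a count of majorizing chains that is sharp in $\tau$ and a family of monotone martingales that attains this count.

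## 2. Common Random Numbers

A design $\theta$ consists of a finite state space in $\mathbb R$, a transition matrix $P$, an initial state, and a reward function $L$. Its chain is denoted by $\{X_n\}$. We display the dependence on $\theta$ only when needed. The letters $c,C$ denote positive absolute constants that may change from line to line. Constants with subscripts are also absolute, but stay fixed.

**Definition 2.1.** For an integer $\tau\ge1$, let $\mathscr M(\tau)$ be the class of designs such that:

(i) $P(x,(-\infty,y])$ is nonincreasing in $x$ for every $y$;

(ii) $L$ is nondecreasing, with values in $[0,1]$;

(iii) $|P^\tau(x,(-\infty,y])-P^\tau(x',(-\infty,y])|\le1/2$ for all $x,x',y$.

Condition (iii) is what we mean by mixing time at most $\tau$. It follows from the corresponding condition in total variation.

The performance measure $J(\theta)$ is the mean of $L$ under a stationary distribution. Its estimate and the centered total reward are

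$$h(\theta,t)=\frac1t\sum_{n=1}^tL(X_n),\qquad S(\theta)=t\,[h(\theta,t)-J(\theta)].$$

**Lemma 2.1.** For each design in $\mathscr M(\tau)$, there is a nondecreasing function $v$ with

$$0\le v\le2\tau,\qquad v-Pv=L-J.\tag{2}$$

In particular, $J$ does not depend on the stationary distribution chosen.

**Proof.** A nondecreasing $f$ is a constant plus a nonnegative combination of indicators of upper half-lines, with total weight $\operatorname{osc}f=\max f-\min f$. Hence, $Pf$ is nondecreasing and $\operatorname{osc}P^\tau f\le\frac12\operatorname{osc}f$. The series $\sum_{k\ge0}(P^kL-J)$ therefore converges to a nondecreasing function of oscillation at most $2\tau$. Subtract its minimum. □

The inversion map of a design is

$$\phi(x,u)=\min\{y:P(x,(-\infty,y])\ge u\},\qquad 0<u\le1.$$

It is nondecreasing in both arguments. The CRN scheme sets $X_n=\phi(X_{n-1},u_n)$ in every design, with a single i.i.d. uniform sequence $\{u_n\}$.

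**Definition 2.2.** A coupling of the designs is *nonanticipative* if all the chains are adapted to one filtration $\{\mathscr F_n\}$ and, for each design,

$$\operatorname{Prob}[X_{n+1}=y\mid\mathscr F_n]=P(X_n,y).$$

This includes independent simulation, CRN, and the schemes for Markov chains compared in Ref. 1. It also allows the dependence at each step to be chosen from the entire past. We write $E_n$ for conditional expectation given $\mathscr F_n$.

The next lemma is a dynamic form of the Fréchet bound. Its proof follows the step-by-step comparison behind Ref. 1; see also Ref. 11.

**Lemma 2.2.** Let $\Theta\subset\mathscr M(\tau)$ be finite, and let $a\in\mathbb R$. Among nonanticipative couplings, CRN maximizes $\operatorname{Prob}[\max_{\Theta}S(\theta)\le a]$.

**Proof.** Consider any nonanticipative coupling. Let $p_n$ be the conditional probability of the event, given $\mathscr F_n$, if steps $n+1,\dots,t$ are instead performed by CRN with fresh inputs.

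Fix the history up to time $n-1$ and the fresh inputs $u_{n+1},\dots,u_t$. By monotonicity, the event then says that $X_n(\theta)\in O_\theta$ for all $\theta$, where each $O_\theta$ is a lower set. Its conditional probability is at most $\min_\theta P_\theta(X_{n-1}(\theta),O_\theta)$, with equality if step $n$ uses CRN. Averaging over the fresh inputs gives $E_{n-1}[p_n]\le p_{n-1}$. Hence, $E[p_t]\le p_0$. □

## 3. Indicator Processes and Pairwise Comparison

Let $\theta_1$ be a best design in a finite set $\Theta$. Define

$$I(t)=\begin{cases}0,&\text{if }h(\theta,t)>h(\theta_1,t)\text{ for some }\theta\text{ with }J(\theta)\le J(\theta_1)-\Delta,\\1,&\text{otherwise.}\end{cases}$$

If $\theta_1$ beats all other designs by at least $\Delta$, this is the indicator process of Ref. 1. From now on,

$$\nu=t/\tau.$$

We first bound the difference of two designs in terms of how much their rewards disagree. The use of the Poisson equation (2) for concentration is standard; see Ref. 12.

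**Theorem 3.1.** Let $\theta,\theta'\in\mathscr M(\tau)$ be coupled nonanticipatively, and put

$$Z_n=[L(X_n)-J]-[L'(X'_n)-J'].$$

Then, for all $b,x>0$,

$$\operatorname{Prob}\Big[S(\theta)-S(\theta')>4\sqrt{\tau bx},\ \sum_{n=1}^t|Z_n|\le b\Big]\le3e^{-x}.$$

**Proof.** Let $V_n=v(X_n)-v'(X'_n)$ and $Q_n=Pv(X_n)-P'v'(X'_n)$. Both lie in $[-2\tau,2\tau]$. Moreover, $V_n-Q_n=Z_n$ and $E_{n-1}[V_n]=Q_{n-1}$. For $0<s\le1/(4\tau)$, the product

$$\prod_{n=1}^t\frac{1+sV_n}{1+sQ_{n-1}}=\frac{1+sQ_t}{1+sQ_0}\prod_{n=1}^t\frac{1+sV_n}{1+sQ_n}$$

therefore has mean one. The first factor on the right is at least $1/3$. By the mean value theorem, for some $|\omega|\le2\tau$,

$$\log\frac{1+sV_n}{1+sQ_n}=\frac{sZ_n}{1+s\omega}\ge sZ_n-4\tau s^2|Z_n|.$$

Thus,

$$E\Big[\exp\Big(s\sum Z_n-4\tau s^2\sum|Z_n|\Big)\Big]\le3.$$

If $4\tau x\le b$, apply Markov's inequality with $s=\sqrt{x/(4\tau b)}$. Otherwise, the event is empty. □

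Taking one of the designs to have a single state, and $b=t$, gives, for either sign,

$$\operatorname{Prob}[\pm S(\theta)>4\tau\sqrt{\nu x}]\le3e^{-x}.\tag{3}$$

The following example shows that (3) has the right order.

**Example 3.1.** Put

$$p=1-2^{-1/\tau},\qquad\text{so that}\qquad 1/(2\tau)\le p\le\min\{1/2,1/\tau\}.\tag{4}$$

Consider the chain on $\{0,1\}$ that starts at 1 and, at each step with probability $p$, replaces its state by a fair coin. With $L(x)=x$, this design belongs to $\mathscr M(\tau)$ and has $J=1/2$. We claim that, for all $t\ge1$ and $0<\Delta\le1/8$,

$$\operatorname{Prob}[h>1/2+\Delta]\ge c_0e^{-16\nu\Delta^2}.\tag{5}$$

If $pt<64$, no replacement occurs with probability $2^{-\nu}\ge2^{-128}$. Otherwise, change the probability of heads to $1/2+\mu$, where $\mu=\Delta+(pt)^{-1/2}\le1/4$. Under the new law, $E[h]\ge1/2+\mu$. Covariances at lag $k$ are at most $(1-p)^k/4$, so $\operatorname{Var}[h]\le1/(2pt)$. The event in (5) thus has probability at least $1/2$ under the new law. The relative entropy of that law with respect to the original one is at most $4\mu^2pt\le8(\nu\Delta^2+1)$. The data-processing inequality gives

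$$\tfrac12\log\big(1/\operatorname{Prob}[h>1/2+\Delta]\big)-\log2\le8(\nu\Delta^2+1),$$

which proves (5).

**Remark 3.1.** By (3) and a union bound, $t\ge C\tau\Delta^{-2}\log(N/\delta)$ ensures $\operatorname{Prob}[I(t)=0]\le\delta$ under any coupling. For independent simulation and small $\Delta,\delta$, this order is necessary. To see this, compare $N-1$ independent copies of Example 3.1 with the constant reward $1/2+\Delta$, and use (5).

## 4. Uniform Convergence under Common Random Numbers

In this section, all designs are simulated by CRN, and $\mathscr F_n$ is generated by $u_1,\dots,u_n$. For the rest of the paper, put

$$H=\tau^{3/2},\qquad R=\min\big\{\log N,\ \sqrt{H\log N},\ H^{2/3}\nu^{1/3},\ \nu\big\}.\tag{6}$$

### 4.1. Majorizing Chains

We round each chain upward on the scale of its own function $v$. At resolution $\eta$, there are about $\tau/\eta$ levels. A step of $v(X_n)$ has mean square $O(\tau)$ on average over time, so $O(\sqrt\tau/\eta)$ bits per level will describe the transitions well enough. The following lemma, proved in the Appendix, supplies the description.

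**Lemma 4.1.** For every integer $q\ge1$, there is a family of at most $2^{8q+1}$ functions on $(0,1]$ with the following property. Every nondecreasing $\xi:(0,1]\to[-2q^2,2q^2]$ has a majorant $\hat\xi\ge\xi$ in the family such that

$$\int_0^1(\hat\xi-\xi)\,du\le C\Big(1+q^{-2}\int_0^1\xi^2\,du\Big).$$

**Lemma 4.2.** Let $0<\eta\le1$. The designs in $\mathscr M(\tau)$ can be divided into at most $\exp(C_0H/\eta^2)$ types, where $C_0\ge1$. Each type has an adapted process $\{Y_n\}$, and:

(i) $L(X_n)\le Y_n$ for all $n$ and every design of the type;

(ii) the values $J(\theta)$ within a type differ by at most $C\eta$;

(iii) for every design of the type, $A(\theta)=\sum_{n=1}^t[Y_n-L(X_n)]$ satisfies

$$\operatorname{Prob}[A(\theta)>C\tau(\eta\nu+x)]\le e^{-x},\qquad x\ge1.$$

**Proof.** *Step 1: The types.* Let $m=\lfloor2\tau/\eta\rfloor$ and $q=\lceil\sqrt\tau/\eta\rceil$, so that $m\le2q^2$. The level of a state is $\lambda(x)=\lfloor v(x)/\eta\rfloor$. Let $\Lambda\subset\{0,\dots,m\}$ be the set of levels that occur. For $i\in\Lambda$, let $\bar x(i)$ be the largest state of level $i$, and set

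$$\xi_i(u)=\lambda(\phi(\bar x(i),u))-i,\qquad b_i=\min\{1,\ \eta\lceil L(\bar x(i))/\eta\rceil\}.$$

Choose $\hat\xi_i$ by Lemma 4.1. The type of the design is the list $(\Lambda,(\hat\xi_i,b_i)_{i\in\Lambda})$. The number of types is at most

$$[1+(q+1)2^{8q+1}]^{m+1}\le\exp(C_0H/\eta^2).$$

*Step 2: The majorant.* Define $i_0=\max\Lambda$ and

$$i_n=\max\{i\in\Lambda:\ i\le i_{n-1}+\hat\xi_{i_{n-1}}(u_n)\},\qquad Y_n=b_{i_n}.$$

The set is nonempty, since it contains $i_{n-1}+\xi_{i_{n-1}}(u_n)$. These processes depend only on the type and the inputs.

For a design of this type, put $\hat X_n=\bar x(i_n)$ and $\tilde X_n=\phi(\hat X_{n-1},u_n)$. Then, $\lambda(\tilde X_n)\le i_n$, so $\tilde X_n\le\hat X_n$. By induction, $X_n\le\hat X_n$. Hence,

$$L(X_n)\le Y_n\le L(\hat X_n)+\eta,\tag{7}$$

which proves (i).

*Step 3: The cost of rounding.* Write

$$d_n=v(\tilde X_n)-v(\hat X_{n-1}),\qquad e_n=v(\hat X_n)-v(\tilde X_n).$$

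With $i=i_{n-1}$, we have

$$0\le e_n\le\eta[1+\hat\xi_i(u_n)-\xi_i(u_n)],\qquad|\xi_i(u_n)|\le1+|d_n|/\eta.$$

Lemma 4.1 yields

$$E_{n-1}[e_n]\le C\eta\,(1+E_{n-1}[d_n^2]/\tau).$$

By (2), $E_{n-1}[d_n]\ge-1$. Squaring $v(\hat X_n)\ge v(\hat X_{n-1})+d_n\ge0$ therefore gives

$$E_{n-1}[d_n^2]\le E_{n-1}[v(\hat X_n)^2]-v(\hat X_{n-1})^2+4\tau.$$

Let sums now run over $n=j+1,\dots,j+k$. Telescoping, we obtain $E_j[\sum d_n^2]\le4\tau(\tau+k)$, and so $E_j[\sum e_n]\le C\eta(\tau+k)$.

Next, $E_{n-1}[v(\hat X_n)]=Pv(\hat X_{n-1})+E_{n-1}[e_n]$. Using (2) and telescoping again,

$$E_j\Big[\sum(L(\hat X_n)-J)\Big]\le2\tau+C\eta(\tau+k),\qquad\Big|E_j\Big[\sum(L(X_n)-J)\Big]\Big|\le2\tau.$$

By (7), the variables $w_n=Y_n-L(X_n)\in[0,1]$ satisfy

$$E_j\Big[\sum_{n=j+1}^{j+k}w_n\Big]\le C(\tau+\eta k).\tag{8}$$

In particular, $\limsup_k k^{-1}\sum_{n=1}^kE[Y_n]$ lies in $[J,J+C\eta]$. This number depends only on the type, which proves (ii).

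*Step 4: The tail.* We use Khas'minskii's moment argument (Ref. 13). Divide $1,\dots,t$ into at most $1+\eta\nu$ blocks of length at most $\lceil\tau/\eta\rceil$. By (8), for any $n$ in a block, the sum of the $w$'s from $n$ to the end of the block has $E_n$-mean at most $\kappa=C\tau$. Within a block,

$$\Big(\sum w_n\Big)^r\le r!\sum_{n_1\le\dots\le n_r}w_{n_1}\cdots w_{n_r}.$$

Successive conditioning bounds the mean of the right side, given the preceding blocks, by $r!\kappa^r$. The conditional mean of $\exp(\sum w_n/(2\kappa))$ is thus at most 2. Therefore, $E[e^{A(\theta)/(2\kappa)}]\le2^{1+\eta\nu}$, and (iii) follows. □

If $\theta$ and $\theta'$ have the same type, then $\sum|Z_n|\le A(\theta)+A(\theta')+C\eta t$. Theorem 3.1 and Lemma 4.2 give

$$\operatorname{Prob}\big[S(\theta)-S(\theta')>C\tau\sqrt{x(\eta\nu+x)}\big]\le5e^{-x},\qquad x\ge1.\tag{9}$$

### 4.2. Chaining

**Theorem 4.1.** Let $\Theta\subset\mathscr M(\tau)$ contain at most $N$ designs. Under CRN, for all $t\ge1$ and $y\ge1$,

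$$\operatorname{Prob}\Big[\max_{\theta\in\Theta}S(\theta)>C\tau\sqrt{\nu(R+y)}\Big]\le Ce^{-y}.$$

**Proof.** Since $S(\theta)\le\tau\nu$, the claim is trivial if $y\ge\nu$ or $R=\nu$. If $R=\log N$, it follows from (3) and a union bound. When $\min\{\log N,\nu\}\le H$, we have $R=\min\{\log N,\nu\}$. So, we may assume that $\log N>H$, $\nu>H$, and $y<\nu$.

Let $k\ge0$ be the largest integer with

$$2^k\le\min\big\{\sqrt{(\log N)/H},\ (\nu/H)^{1/3},\ \nu/y\big\}.\tag{10}$$

Then, $H2^k\le R$. For $0\le j\le k$, put $\eta_j=2^{-j}$ and $x_j=5C_0H4^j+y$. By (10), $x_j\le C\eta_j\nu$.

Let $\Theta_j\subset\Theta$ contain one representative of each type at resolution $\eta_j$ that occurs in $\Theta$. Denote the representative of $\theta$ by $\pi_j(\theta)$. We have $|\Theta_j|\le\exp(C_0H4^j)$. Apply (3) with $x_0$ and (9) with $x_j$. Outside an event of probability at most $C\sum_j\exp(-4^j-y)\le Ce^{-y}$,

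$$S(\theta)\le C\tau\sqrt{\nu(H+y)},\qquad\theta\in\Theta_0,$$

$$S(\theta)-S(\pi_j(\theta))\le C\tau\sqrt{\nu(H2^j+y2^{-j})},\qquad\theta\in\Theta_{j+1},\ j<k.\tag{11}$$

Summing along successive representatives gives

$$\max_{\Theta_k}S\le C\tau\sqrt{\nu(R+y)}.$$

It remains to pass from $\Theta_k$ to $\Theta$. If the first term attains the minimum in (10), then $N\le\exp(H4^{k+1})$. The same union bound gives (11) with $j=k$ for all $\theta\in\Theta$, and we are done.

Otherwise, either $\nu<8^{k+1}H$ or $\nu<2^{k+1}y$. In both cases, $\eta_k\nu\le C\sqrt{\nu(R+y)}$. By Lemma 4.2(i) and (ii), at resolution $\eta_k$,

$$S(\theta)\le S(\pi_k(\theta))+A(\pi_k(\theta))+C\tau\eta_k\nu.$$

By Lemma 4.2(iii) with $x=x_k$, we have $A\le C\tau\eta_k\nu$ on all of $\Theta_k$, except with probability $e^{-y}$. □

## 5. Lower Bound for Nonanticipative Couplings

We now construct designs that attain Theorem 4.1. Each is a martingale walk over about $\sqrt\tau$ sites. At every site, a table of bits perturbs the transitions slightly without destroying monotonicity. The step distribution also varies from site to site, so that a small difference between two walks can grow to the size of the state space.

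### 5.1. A Family of Monotone Walks

Let $\ell=4^r\ge16$, let $q\ge1$ be an integer, and put $\gamma=1/(100q)$. For an integer $0\le z<\ell$, define bits $a_j,a'_j$ and numbers $\alpha_z,\alpha'_z\in[0,1/2)$ by

$$z=\sum_{j=1}^r(2a_j+a'_j)4^{r-j},\qquad\alpha_z=\sum_{j=1}^ra_j3^{-j},\qquad\alpha'_z=\sum_{j=1}^ra'_j3^{-j}.$$

Suppose that $z$ and $z'$ first differ in digit $j$. Then, $|z-z'|<4^{1-j}\ell$, and one of the two coordinates differs by at least $3^{-j}/2$. Since $3<4^{4/5}$,

$$|\alpha_z-\alpha_{z'}|+|\alpha'_z-\alpha'_{z'}|\ge\tfrac18(|z-z'|/\ell)^{4/5}.\tag{12}$$

Set

$$s_1(z)=0.22+0.02\alpha_z,\qquad s_2(z)=0.18+0.02\alpha'_z,\qquad s_3(z)=0.1-0.01(\alpha_z+\alpha'_z).$$

The state space consists of the integers $0,\dots,\ell$ and, for each integer $0\le z<\ell$:

(a) the *first-phase* states $z+0.3+\gamma i$, for integers $|i|\le q$;

(b) the *second-phase* states $z+b$, where $b=0.5$, $b=0.75$, or $b=0.6+\gamma j$ for an integer $|j|\le4q$.

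A *table* is an array of bits $\sigma(z,i,k)$, with $0\le z<\ell$, $|i|\le q$, and $1\le k\le q$. We extend it to $|k|\le q$ as an odd function of $k$. For $u>1/2$, let

$$k(u)=\lceil(2q+1)(2u-1)\rceil-q-1.$$

This index is nondecreasing in $u$ and is uniform on $\{-q,\dots,q\}$ given $u>1/2$.

The update map $\psi_\sigma$ fixes $0$ and $\ell$. At an interior integer $z$,

$$\psi_\sigma(z,u)=\begin{cases}z-\frac14\mathbf 1\{u\le s_1(z)\}-\frac14\mathbf 1\{u\le s_2(z)\}-\frac12\mathbf 1\{u\le s_3(z)\},&u\le1/2,\\z+0.3+\gamma k(u),&u>1/2.\end{cases}$$

At a first-phase state,

$$\psi_\sigma(z+0.3+\gamma i,u)=\begin{cases}z,&u\le1/2,\\z+0.6+\gamma[2i+k(u)+\sigma(z,i,k(u))],&u>1/2.\end{cases}$$

At a second-phase state,

$$\psi_\sigma(z+b,u)=z+\mathbf 1\{u>1-b\}.$$

**Lemma 5.1.** For all tables $\sigma,\sigma'$:

(i) $\psi_\sigma$ is nondecreasing in both arguments;

(ii) $\int_0^1\psi_\sigma(x,u)\,du=x$ and $|\psi_\sigma(x,u)-x|\le1$, and the mean absolute step from an interior integer is $0.3$;

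(iii) $\psi_\sigma(x,u)=\lfloor x\rfloor$ for $0.23<u\le0.25$;

(iv) $|\psi_\sigma-\psi_{\sigma'}|\le\gamma$.

**Proof.** Adjacent entries of $\sigma$ differ by at most one, so $2i+k+\sigma(z,i,k)$ is nondecreasing in $i$ and $k$. Monotonicity in $u$ follows. For monotonicity in $x$, consider three ranges of $u$.

For $u\le1/4$, states in $(z,z+1)$ move to $z$, and $z$ moves into $[z-1,z]$. For $1/4<u\le1/2$, states in $[z,z+1)$ move to $z$ or $z+1$ according to a threshold. For $u>1/2$, an interior integer moves to the first phase, the first phase moves monotonically to the second, and the second moves to $z+1$. Order is preserved in each range, and fixing the two endpoints also preserves it.

At an interior integer, the mean upward displacement is $0.15$, and the mean downward displacement is $(s_1+s_2+2s_3)/4=0.15$. At a first-phase state, the mean is correct because $k+\sigma(z,i,k)$ is odd in $k$. The remaining assertions are immediate from the formulas. □

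### 5.2. Divergence of Two Walks

Call an interior integer $z$ *contested* by two tables if they differ in at least a quarter of the $q(2q+1)$ bits at $z$. Call the tables *separated* if at most $10^{-4}\ell$ interior integers are not contested.

**Lemma 5.2.** There is $C_1$ such that the following statements hold for $q\ge C_1\ell$.

(i) There are at least $\exp(c\ell q^2)$ pairwise separated tables.

(ii) Let $W_n,W'_n$ be the walks of two separated tables, started at $\ell/2$ and driven by the same inputs. Then, $G_n=W_n-W'_n$ satisfies

$$E[G_{\ell^2/2}^2]\ge c\ell^3/q.$$

**Proof.** Compare a fixed table with a uniformly random one. By Hoeffding's inequality, each site is uncontested with probability at most $e^{-q^2/4}$, independently of the others. The tables fail to be separated with probability at most

$$2^\ell\exp(-10^{-4}\ell q^2/4)\le\exp(-c\ell q^2),$$

if $C_1$ is large. Greedy selection proves (i).

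For (ii), note that $W_n$, $W'_n$, and $G_n$ are martingales. Put $\beta_n=\operatorname{Prob}[\lfloor W_n\rfloor\ne\lfloor W'_n\rfloor]$.

*Step 1: The walks spend little time apart.* By Lemma 5.1(i) and (ii),

$$\int_0^1|\psi_\sigma(x,u)-\psi_\sigma(x',u)|\,du=|x-x'|.$$

Together with Lemma 5.1(iv), this gives

$$E[|G_n|]\le n\gamma.\tag{13}$$

Suppose that $W_n,W'_n$ are distinct integers at distance $d<\ell$. We claim that

$$E_n[(G_{n+1}-G_n)^2]\ge c(d/\ell)^{4/5}.\tag{14}$$

If one is an endpoint, the other is interior, and (14) follows from Lemma 5.1(ii). If both are interior, $G$ changes by $\pm1/4$ whenever the input falls between their values of $s_1$ or between their values of $s_2$. Then, (14) follows from (12).

Consider the convex, continuously differentiable function $\Phi(x)=\ell^{4/5}|x|^{6/5}$. In the situation of (14), $|G_{n+1}|\le3d$, and $\Phi''\ge c(\ell/d)^{4/5}$ on $[-3d,3d]\setminus\{0\}$. So, the submartingale $\Phi(G_n)$ gains at least $c$ in conditional mean at every such time. Also, $\Phi(G_n)\le\ell|G_n|$ and $\operatorname{Prob}[|G_n|=\ell]\le E[|G_n|]/\ell$. Therefore, by (13),

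$$\sum_{n=1}^{\ell^2}\operatorname{Prob}[W_n,W'_n\text{ are distinct integers}]\le C\,E[\Phi(G_{\ell^2+1})]+\sum_{n=1}^{\ell^2}\frac{n\gamma}{\ell}\le\frac{C\ell^3}q.$$

By Lemma 5.1(iii), $\beta_{n-1}$ is at most 50 times the $n$th probability on the left. Hence,

$$\sum_{n<\ell^2}\beta_n\le C\ell^3/q.\tag{15}$$

*Step 2: They spend much time together at contested sites.* Let $n_0=\ell^2/16$. For $n<n_0$, Chebyshev's inequality gives

$$\operatorname{Prob}[1\le W_n<\ell]\ge1-\frac{n_0}{(\ell/2-1)^2}\ge\frac23.$$

For an interior integer $z$, the submartingale $|W_n-z|$ is bounded by $\ell$ and gains $0.3$ in conditional mean at each visit to $z$. Using Lemma 5.1(iii) again,

$$\sum_n\operatorname{Prob}[\lfloor W_n\rfloor=z]\le50\sum_n\operatorname{Prob}[W_n=z]\le170\ell.$$

The uncontested sites thus account for an expected time of at most $0.017\ell^2\le n_0/3$. If $C_1$ is large, the right side of (15) is at most $n_0/6$. Consequently,

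$$\sum_{n<n_0}\operatorname{Prob}\big[\lfloor W_n\rfloor=\lfloor W'_n\rfloor\text{ and this site is contested}\big]\ge n_0/6.\tag{16}$$

*Step 3: Contested sites create differences.* Let $\Psi(x)=(|x|-3/4)^+$. Given the event in (16), the following has conditional probability at least $c$: both walks move to the integer below, then to the same first-phase state, and then use a bit on which the tables differ. At time $n+3$, they then occupy second-phase states at distance $\gamma$.

From such a pair, the next step produces $|G|=1$ with probability $\gamma$. The submartingale $\Psi(G)$ thus gains $\gamma/4$ in conditional mean. By (16),

$$E[\Psi(G_n)]\ge c\ell^2/q,\qquad n\ge\ell^2/4.$$

*Step 4: The differences are large.* By (15), some $n\in(\ell^2/4,\ell^2/2]$ has $\beta_n\le C\ell/q$. Since $\Psi(G_n)=0$ when $\lfloor W_n\rfloor=\lfloor W'_n\rfloor$, the Cauchy–Schwarz inequality gives

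$$(c\ell^2/q)^2\le\beta_nE[G_n^2].$$

Finally, $E[G_n^2]$ is nondecreasing in $n$. □

### 5.3. From Walks to Designs

We need Talagrand's Sudakov minoration for Bernoulli processes.

**Lemma 5.3.** See Ref. 14 and Theorem 2.7 of Ref. 15. Let $g(1),\dots,g(m)\in\mathbb R^B$ have pairwise Euclidean distances at least $a$ and coordinates bounded in absolute value by $b$. If $\varepsilon_j$ are independent fair signs, then

$$E\Big[\max_{i\le m}\sum_j\varepsilon_jg_j(i)\Big]\ge c\min\{a\sqrt{\log m},\ a^2/b\}.$$

**Theorem 5.1.** There are $c_1,C_2$ with the following property. If $N,\tau,t$ are such that $R\ge C_2$, there is a set $\Theta\subset\mathscr M(\tau)$ of at most $N-1$ designs, all with $J=1/2$, such that

$$\operatorname{Prob}\Big[\max_{\theta\in\Theta}S(\theta)>c_1\tau\sqrt{\nu R}\Big]\ge1-C_2/R$$

under every nonanticipative coupling.

**Proof.** By Lemma 2.2, it suffices to consider CRN.

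*Step 1: The designs.* Let $\ell\ge16$ be the least power of 4 with $\ell^2\ge\tau$. Then, $\tau\le\ell^2\le256\tau$. Put

$$\rho=\max\{1,R/H\},\qquad q=\lceil C_1\ell\rho\rceil.$$

From (6),

$$R\rho\le\log N,\qquad R\rho\le H\rho^2\le C\ell q^2,\qquad R\rho^2\le\nu.\tag{17}$$

For a sufficiently small $c_2\le1/2$, Lemma 5.2 provides $m=\lfloor\exp(c_2R\rho)\rfloor$ pairwise separated tables. If $C_2$ is large in terms of $c_2$, then $2\le m\le N-1$ and $\log m\ge c_2R\rho/2$.

With $p$ as in (4), define for each of these tables

$$\phi_\sigma(x,u)=\begin{cases}0,&u\le p\quad\text{(a reset)},\\\psi_\sigma\big(x,(u-p)/(1-3p/2)\big),&p<u\le1-p/2,\\\max\{\psi_\sigma(x,1),\ell/2\},&u>1-p/2\quad\text{(a launch)}.\end{cases}$$

This map is nondecreasing in both arguments and left-continuous in $u$, so it is the inversion map of a monotone chain. A reset occurs within $\tau$ steps with probability $1/2$, and it merges all trajectories. With initial state 0 and reward $L(x)=x/\ell$, we obtain a design in $\mathscr M(\tau)$.

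*Step 2: Independent windows.* Divide time into $B=\lfloor t/(4\ell^2)\rfloor$ blocks of length $4\ell^2$ and a remainder. Since $\nu\ge R\ge C_2$, we have $B\ge c\nu$. Call a block *good* if it has one reset in its first quarter, one launch in its second, one reset in its fourth, and no other resets or launches. Since $\ell^2p\ge1/2$ and $1-3p/2\ge(1-p)^2$, a block is good with probability at least $c$.

The *window* of a good block runs from the launch until just before the second reset. Its length $w$ lies between $\ell^2$ and $3\ell^2$. During the window, each design performs its walk $W_0,\dots,W_{w-1}$ from $\ell/2$. For block $j$, put

$$g_j(\sigma)=\sum_{n=0}^{w-1}(W_n/\ell-1/2)$$

if the block is good, and $g_j(\sigma)=0$ otherwise. The vectors $g_j(\cdot)$ are i.i.d., and $|g_j(\sigma)|\le2\ell^2$. In a good block,

$$g_j(\sigma)-g_j(\sigma')=\frac1\ell\sum_{n=1}^{w-1}(w-n)(G_n-G_{n-1}).$$

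Orthogonality of martingale increments and Lemma 5.2 give, for $\sigma\ne\sigma'$,

$$E[(g_j(\sigma)-g_j(\sigma'))^2]\ge c\ell^2E[G_{\ell^2/2}^2]\ge c\tau^2/\rho.$$

These squares are bounded by $C\tau^2$. By the multiplicative Chernoff bound,

$$\sum_{j=1}^B(g_j(\sigma)-g_j(\sigma'))^2\ge c\tau^2\nu/\rho,\tag{18}$$

except with probability $e^{-c\nu/\rho}\le e^{-cR\rho}$. The constants here do not depend on $c_2$. Taking $c_2$ small and then $C_2$ large, we find that (18) holds for all pairs at once with probability at least $1/2$. Lemma 5.3 and (17) now give

$$E\Big[\max_\sigma\sum_j\varepsilon_jg_j(\sigma)\Big]\ge c\tau\min\{\sqrt{\nu R},\ \nu/\rho\}=c\tau\sqrt{\nu R}.\tag{19}$$

*Step 3: Removing the signs.* Condition on the times of all resets and launches, and on all inputs other than those driving the walks inside the windows. The vectors $g_j(\cdot)$ are then independent with mean zero. Moreover, $S(\sigma)-\sum_jg_j(\sigma)$ is fixed, because each window is followed by a reset.

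Resample the inputs inside the windows to obtain conditionally independent copies $g'_j$ and $S'$. By symmetry and Jensen's inequality,

$$\begin{aligned}E[\max_\sigma S]+E[\max_\sigma(-S)]&\ge E[\max_\sigma(S-S')]\\&=E\Big[\max_\sigma\sum_j\varepsilon_j(g_j-g'_j)\Big]\ge E\Big[\max_\sigma\sum_j\varepsilon_jg_j\Big].\end{aligned}$$

By (19), for one choice of sign, $\Xi=\max_\sigma(\pm S(\sigma))$ has mean at least $c\tau\sqrt{\nu R}$.

*Step 4: Concentration.* Split the inputs into $\lceil\nu\rceil$ groups of at most $\tau$ consecutive steps. Changing one group has no effect from the first reset after that group onward. Hence, it changes $\Xi$ by at most $\tau$ plus a geometric variable of mean $1/p\le2\tau$. The Efron–Stein inequality (Ref. 16) gives $\operatorname{Var}[\Xi]\le C\tau^2\nu$. By Chebyshev's inequality,

$$\operatorname{Prob}[\Xi>c\tau\sqrt{\nu R}]\ge1-C/R.$$

If the sign is negative, replace each chain $X_n$ by $-X_n$, with reward $1-L(X_n)$. The reflected designs belong to $\mathscr M(\tau)$. They are almost surely generated by inversion from the common inputs $1-u_n$, and $S$ changes sign. Finally, replace each reward function $L$ by $(1+L-J)/2$. This keeps the design in $\mathscr M(\tau)$, makes its performance $1/2$, and halves $S$. □

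## 6. Optimal Run Length of Ordinal Comparison

**Theorem 6.1.** There are positive absolute constants $c_*,C_*,\Delta_0,\delta_0$ with the following property. Let $N\ge2$ and $\tau\ge1$ be integers, let $0<\Delta\le\Delta_0$ and $0<\delta\le\delta_0$, and let $T$ be given by (1).

(i) If $t\ge C_*T$, then every set of at most $N$ designs in $\mathscr M(\tau)$ satisfies $\operatorname{Prob}[I(t)=0]\le\delta$ under CRN.

(ii) If $1\le t\le c_*T$, there is a set of at most $N$ designs in $\mathscr M(\tau)$, one of which is better than all the others by $\Delta$, such that $\operatorname{Prob}[I(t)=0]>\delta$ under every nonanticipative coupling.

**Proof.** (i) If $I(t)=0$, then $\max_\theta S(\theta)>\tau\nu\Delta/2$ or $S(\theta_1)<-\tau\nu\Delta/2$. If $M$ equals one of its first two terms, then

$$R/\nu\le M/\nu\le\Delta^2/C_*.$$

Otherwise, $\nu\ge C_*H/\Delta^3$, and

$$R/\nu\le(H/\nu)^{2/3}\le C_*^{-2/3}\Delta^2.$$

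Also, $\log(1/\delta)/\nu\le\Delta^2/C_*$. Apply Theorem 4.1 and (3), with $y=x=\log(C/\delta)$, and take $C_*$ large.

(ii) The best design will have a single state with reward $1/2+\Delta$. Put $y=\nu\Delta^2$, so that $y\le c_*(M+\log(1/\delta))$.

Suppose first that $y\le\max\{1,2c_*\log(1/\delta)\}$. Use Example 3.1 as the only other design. By (5), the error probability is at least $c_0e^{-16}\delta^{32c_*}$. This exceeds $\delta$ if $c_*\le1/64$ and $\delta_0$ is small.

Otherwise, $1<y\le2c_*M$. The first two terms of $R$ in (6) are then at least $y/(2c_*)$. Since $H\ge M\Delta$, the third satisfies

$$H^{2/3}\nu^{1/3}\ge M^{2/3}y^{1/3}\ge(2c_*)^{-2/3}y.$$

The fourth is at least $y/\Delta_0^2$. For small $c_*$ and $\Delta_0$, we therefore have $R\ge2C_2$ and $c_1^2R\ge y$. Use the designs of Theorem 5.1 as the competitors. With probability at least $1/2$, one of them has

$$h(\theta,t)>1/2+c_1\sqrt{R/\nu}\ge1/2+\Delta,$$

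and then $I(t)=0$. □

**Remark 6.1.** Theorems 4.1 and 5.1 also determine the rate of uniform convergence. Let $t\ge C\tau^{5/2}$, and allow finite sets of any size. At fixed confidence, the worst-case order of $\max_\theta[h(\theta,t)-J(\theta)]$ under CRN is

$$\tau^{5/6}t^{-1/3}.$$

For a single design, it is $\tau^{1/2}t^{-1/2}$.

**Remark 6.2.** Monotonicity of the rewards is needed in part (i). Let the states be i.i.d. uniform on $\{0,\dots,2^N-1\}$, and let design $i$ earn the $i$th binary digit. Under CRN, the outputs are independent, and the factor $\log N$ returns.

Nonanticipation is needed in part (ii). If the final averages $h(\theta,t)$ are generated from one common quantile, (3) shows that $C\tau\Delta^{-2}\log(1/\delta)$ steps suffice for any $N$. That construction uses the distributions of the final averages.

**Remark 6.3.** Theorem 6.1 is a worst-case statement about comparing time averages over a common run length. The designs in part (ii) depend on $t$. The theorem does not address other estimators or unequal allocation of effort, and the constants have not been optimized.

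## 7. Appendix: Majorants of Monotone Functions

**Proof of Lemma 4.1.** We round first the values and then the argument.

Take the grid formed by the integers in $[-q,q]$ and the points $\pm2q^2/j$, $1\le j\le2q$. It has at most $6q+1$ points. The distance between $a=2q^2/(j+1)$ and $2q^2/j$ is at most $\min\{a,a^2/q^2\}$. Let $\zeta(u)$ be the least grid point not below $\xi(u)$. Then,

$$0\le\zeta-\xi\le1+\xi^2/q^2,\qquad\|\zeta\|_2\le1+2\|\xi\|_2.\tag{20}$$

Next, partition $(0,1]$ into at most $2q$ right-closed cells, using the points $(k/q)^3$ and $1-(k/q)^3$, $0\le k\le q$. Since $(k+1)^3-k^3\le6(k^2+1)$, the cell containing $w$ has length at most

$$6\big[\min\{w,1-w\}^{2/3}/q+q^{-3}\big].\tag{21}$$

Let $u^+$ be the right endpoint of the cell containing $u$, and set $\hat\xi(u)=\zeta(u^+)$. This majorant is determined by a nondecreasing map from at most $2q$ cells to at most $6q+1$ values. There are at most $2^{8q+1}$ such maps.

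Let $F(y)$ be the measure of $\{u:\zeta(u)\le y\}$. If $\zeta(u)\le y<\zeta(u^+)$, then $u\le F(y)\le u^+$, so $u$ lies in the cell containing $F(y)$. Moreover, by Chebyshev's inequality,

$$\min\{F(y),1-F(y)\}\le\min\{1,\|\zeta\|_2^2/y^2\}.$$

Fubini's theorem and (21) give

$$\int_0^1(\hat\xi-\zeta)\,du\le6\int_{-2q^2}^{2q^2}\Big[\frac1q\min\Big\{1,\frac{\|\zeta\|_2}{|y|}\Big\}^{4/3}+\frac1{q^3}\Big]dy\le\frac{48\|\zeta\|_2+24}{q}.$$

Combine this with (20) and $2\|\xi\|_2/q\le1+\|\xi\|_2^2/q^2$. □
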